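# Which Poverty Lines Reconcile Aggregation and Non-Aggregation? A Critical Ratio for Regular Distribution-Dependent Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto (2025) reconciles ratio aggregation with non-aggregation at a fixed poverty threshold. This paper asks whether the threshold can depend on the distribution. I consider *regular* poverty lines: anonymous, replication-invariant and monotone lines that rise at most one for one, and on which each person outside finitely many quantile positions has an influence of order at most $1/n$. Each such line has an explicit critical ratio $\lambda^*$. Under strong Pareto, non-aggregation at the line is compatible with ratio aggregation for a population share $\lambda$ if $\lambda>\lambda^*$, and incompatible if $\lambda<\lambda^*$. Fractions of the mean or median are incompatible for every share. Among regular lines based on the mean and finitely many quantiles, those compatible for every share are exactly the generalized medians of the quantiles.

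# 1. Introduction

The *non-aggregation principle* says that a substantial gain to one poor person outweighs sufficiently small losses to any number of people who are not poor. The *aggregation principle* says that large gains to sufficiently many people outweigh a small loss to one. Fleurbaey and Tungodden (2010) exposed a dilemma between these principles under replication invariance. Sakamoto (2025) introduced *ratio aggregation*, in which "sufficiently many" means a share $\lambda$ of the population. Dropping replication invariance, he reconciled it with non-aggregation by combining the total poverty gap with average well-being.

In that construction, the poverty threshold is the same number in every profile. Many thresholds in actual use are not. The European Union draws its line at 60% of median income, and weakly relative lines rise with the mean or median above a floor (Ravallion and Chen 2011; Jolliffe and Prydz 2021). Substituting such a line into the poverty gap can violate the Pareto principle, but this only rules out one formula. The question of this paper is for which lines *some* ordering can reconcile the two principles.

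To my knowledge, this question has not been studied. In axiomatic sufficientarianism, the threshold is given (Alcantud et al. 2022; Bossert et al. 2022), derived from the ordering (Chambers and Ye 2024), or chosen by vote (Basili et al. 2026). It does not move between the profiles being compared. Vallentyne (2000) and Tungodden (2000) discuss absolute priority below moving thresholds such as the mean, and the idea that transitivity can exploit a moving threshold goes back at least to that discussion. They do not consider ratio aggregation.

This paper makes four contributions, all under strong Pareto and for the regular lines defined in Section 2. First, I find for each line a critical ratio $\lambda^*$ that decides compatibility for every $\lambda\ne\lambda^*$. Below it there is not even a quasi-ordering, and above it there is an explicit continuous and anonymous ordering. Second, the usual relative and weakly relative lines have $\lambda^*=1$. For them, the dilemma returns without any requirement of replication invariance or Pigou-Dalton transfer on the ordering. Third, among lines based on the mean and finitely many quantiles, those compatible with every $\lambda$ are exactly the generalized medians known from strategy-proof voting (Moulin 1980). Fourth, a quasi-ordering that satisfies ratio aggregation for every $\lambda$ can respect non-aggregation at no more than one regular line.

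# 2. Notation and Definitions

Let $N=\{1,\dots,n\}$ with $n>2$, and let $U=\bigcup_{n>2}\mathbb R^n$ be the set of well-being profiles. The components of $u$ in nondecreasing order are $u_{[1]}\le\dots\le u_{[n]}$, and $u$ is *sorted* if $u_h=u_{[h]}$ for all $h$. Write $\mu(u)$ for the mean, $Q_q(u)=u_{[\lceil qn\rceil]}$ for the $q$-quantile, and $t^+=\max\{t,0\}$. Vector inequalities are componentwise.

A *social quasi-ordering* $\succcurlyeq$ is a reflexive and transitive relation on each $\mathbb R^n$. It is a *social ordering* if it is also complete on each $\mathbb R^n$, and it is *continuous* if its upper and lower contour sets are closed. Only profiles of equal size are compared. Three standard axioms will be used.

**Anonymity.** If $v$ is a permutation of $u$, then $v\sim u$.

**Strong Pareto.** If $v\ge u$ and $v\neq u$, then $v\succ u$.

**Pigou-Dalton Transfer.** If $u_i-\varepsilon=v_i\ge v_j=u_j+\varepsilon$ for some $\varepsilon>0$, and $v_h=u_h$ for all $h\ne i,j$, then $v\succcurlyeq u$.

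The next axiom has a parameter $\lambda\in(0,1)$. Sakamoto's ratio aggregation requires it to hold for some $\lambda$.

**$\lambda$-Ratio Aggregation (Sakamoto 2025).**

$\exists\gamma>\delta>0$, $\forall n$, $\forall u,v\in\mathbb R^n$, $\forall i\in N$, $\forall M\subseteq N$ with $|M|\ge\lambda n$: if $[v_i\ge u_i-\delta]$ & $[\forall j\in M,\ v_j\ge u_j+\gamma]$ & $[\forall h\notin M\cup\{i\},\ v_h=u_h]$, then $v\succcurlyeq u$.

A *poverty line* is a function $z:U\to\mathbb R$. Individual $i$ is *poor* in $u$ if $u_i<z(u)$, and *non-poor* if $u_i>z(u)$. The same words apply to rank $i$, with $u_{[i]}$ in place of $u_i$. A person exactly at the line is neither.

**$z$-Non-Aggregation.**

$\forall\alpha>0$, $\exists\beta\in(0,\alpha)$, $\forall n$, $\forall u,v\in\mathbb R^n$, $\forall i\in N$, $\forall M\subseteq N\setminus\{i\}$: if [$i$ is poor in both $u$ and $v$, and $v_i\ge u_i+\alpha$] & [each $j\in M$ is non-poor in both $u$ and $v$, and $u_j-\beta\le v_j\le u_j$] & $[\forall h\notin M\cup\{i\},\ v_h=u_h]$, then $v\succcurlyeq u$.

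This adapts the threshold principles in Sakamoto (2025, footnotes 9 and 12). It is silent whenever the beneficiary or a contributor changes status.

**Regular Poverty Lines.** A poverty line $z$ is *regular* if it satisfies the following conditions.

(R1) $z$ is invariant under permutations and replications of a profile.

(R2) If $u\le v\le u+(c,\dots,c)$, then $z(u)\le z(v)\le z(u)+c$.

(R3) There are $K\ge0$ and $0<q_1<\dots<q_k<1$, with $k\ge0$, such that
$$|z(u)-z(v)|\le\frac Kn\sum_{h=1}^n|u_{[h]}-v_{[h]}|$$
for all $n$ and all $u,v\in\mathbb R^n$ that have the same $q_l$-quantile for every $l$.

I call $\lceil q_1n\rceil,\dots,\lceil q_kn\rceil$ the *reference ranks*. Condition (R3) says that a person at any other rank has little influence on the line. Constants, quantiles, the mean and trimmed means are regular. Regularity is preserved by maxima, minima, convex combinations, adding a constant, and multiplying by a number in $[0,1]$.

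Compatibility will turn on whether someone can be poor at a higher level than someone of the same rank who is non-poor in another profile. The definition allows a margin for gains at lower ranks, but none for gains at higher ranks.

**Inversion and Critical Ratio.** Fix $K$ as in (R3). Profiles $u,v\in\mathbb R^n$ form an *inversion at rank $i$* if rank $i$ is non-poor in $u$, rank $i$ is poor in $v$, and
$$v_{[i]}-u_{[i]}>\frac Kn\sum_{h<i}\big(v_{[h]}-u_{[h]}\big)^+. \tag{1}$$
The *critical ratio* is
$$\lambda^*(z)=\sup\Big\{\frac{n-i+1}{n}:\ \text{there is an inversion at rank } i \text{ in }\mathbb R^n\Big\},$$
with $\lambda^*(z)=0$ if there is no inversion.

# 3. Impossibility and Possibility Results

I begin with the impossibility. As in Fleurbaey and Tungodden (2010) and Sakamoto (2025), the proof constructs a chain of approved changes that ends in a Pareto-inferior profile. Here a group is raised one person at a time while it is poor. The line is then moved at a cost independent of the group's size, and the group is lowered together while it is non-poor.

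**Proposition 1.** *Let $z$ be regular and $0<\lambda<\lambda^*(z)$. Then no social quasi-ordering satisfies strong Pareto, $\lambda$-ratio aggregation, and $z$-non-aggregation.*

Proof. Suppose that $\succcurlyeq$ satisfies these axioms.

*Step 1: localizing an inversion.* I show that there are sorted $x\le x'$ in some $\mathbb R^n$ and an integer $L\ge0$ with $\lambda<(n-L)/n$ such that
$$x'_L<z(x)\le z(x')<x_{L+1},\qquad g:=z(x')-z(x)-\frac Kn\sum_{h\le L}(x'_h-x_h)>0. \tag{2}$$
A component with index $0$ is read as $-\infty$.

Take a sorted inversion $u,v$ at a rank $i$ with $\lambda<(n-i+1)/n$. By (R2), replacing $v$ by the componentwise maximum of $u$ and $v$ preserves the inversion. Thus assume $d=v-u\ge0$, so that $d_i>\frac Kn\sum_{h<i}d_h$.

Put $x(\tau)=u+\tau d$ and $\varphi(\tau)=x_i(\tau)-z(x(\tau))$ for $\tau\in[0,1]$. By (R2), $\varphi$ is continuous. Since $\varphi(0)>0>\varphi(1)$, it has a first zero $\tau_0\in(0,1)$.

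Let $L\le i-1$ be the number of components of $x(\tau_0)$ strictly below $x_i(\tau_0)$. The function $x_i(\tau)-x_{L+1}(\tau)$ is affine, nonnegative, and zero at the interior point $\tau_0$. Hence it is identically zero.

Choose $\tau_1<\tau_0$ with $z(x(\tau_1))>x_L(\tau_0)$, and then $\tau_2\in(\tau_1,\tau_0)$ with $\varphi(\tau_2)<\varphi(\tau_1)$. Let $\varepsilon>0$ be the minimum of $\varphi$ on $[\tau_1,\tau_2]$. Divide this interval into pieces shorter than $\varepsilon/d_i$. On one piece $[\tau,\tau']$, we have $\varphi(\tau')<\varphi(\tau)$.

Set $x=x(\tau)$ and $x'=x(\tau')$. Then $z(x')-z(x)>(\tau'-\tau)d_i$, which gives $g>0$. Also $x'_L\le x_L(\tau_0)<z(x)$, and
$$z(x')\le x_i+(\tau'-\tau)d_i-\varepsilon<x_i=x_{L+1}.$$
This proves (2).

*Step 2: an inexpensive movement of the line.* Let $X,X'\in\mathbb R^{mn}$ be the sorted $m$-fold replications of $x,x'$. Pass from $X$ to $X'$ by first raising all components with index above $mL$ together, and then raising components $mL,mL-1,\dots,1$ one at a time. Every intermediate profile is sorted.

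By (R3), the single moves at non-reference ranks raise $z$ by at most $\frac Kn\sum_{h\le L}(x'_h-x_h)$ in total. There are at most $k+1$ other moves. Hence, for every $m$, there are sorted profiles $a,b$ with
$$X\le a\le b\le X',\qquad z(b)-z(a)\ge\frac g{k+1},$$
such that one of the following holds:

(A) $a$ and $b$ differ only at indices above $mL$;

(B) $a$ and $b$ differ only at one reference rank $h\le mL$.

*Step 3: the profiles of the chain.* Put
$$\alpha=\min\Big\{\frac{g}{3(k+1)},\ x_{L+1}-z(x')\Big\}.$$
Let $\beta$ correspond to $\alpha$ in $z$-non-aggregation, and let $\gamma,\delta$ be given by $\lambda$-ratio aggregation. Put $H=\max_h(x'_h-x_h)$, $r=\lceil\gamma/\beta\rceil$ and $\xi_0=\min\{x_1,z(x)-\alpha\}$. Choose an integer $T$ with
$$T\delta>\alpha\big(r\lceil H/\delta\rceil+\lceil H/\beta\rceil+\lceil\alpha/\beta\rceil\big). \tag{3}$$
None of these constants depends on $m$.

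Let $P$ consist of the $rT$ indices immediately following $\max\{mL,1\}$, and let $R$ consist of all later indices. Put $s=z(a)+\alpha$ and $t=s+\alpha$, so that $t\le z(b)-\alpha$.

Take a profile $c$ on the segment from $a$ to $b$, a number $\xi\in[\xi_0-T\delta,\xi_0]$, and a vector $\omega\in[s,t]^P$. Write $\langle c,\xi,\omega\rangle$ for the profile $c$ with its first component replaced by $\xi$ and its components in $P$ replaced by $\omega$. By (2), its order statistics differ from those of $c$ only at ranks in $\{1\}\cup P$. Each difference is at most $x'_n-\xi_0+T\delta$.

For large $m$, the set $\{1\}\cup P$ contains no reference rank. Indeed, every reference rank tends to infinity, $q_l\le L/n$ implies $\lceil q_lmn\rceil\le mL$, and $q_l>L/n$ implies $\lceil q_lmn\rceil-mL\to\infty$. By (R3), we can therefore fix $m$ so large that $|R|\ge\lambda mn$ and
$$|z(\langle c,\xi,\omega\rangle)-z(c)|<\alpha$$
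for all such $c,\xi,\omega$. The following statements then hold in $\langle c,\xi,\omega\rangle$.

- Individual 1 is poor, and everyone in $R$ is non-poor.
- Everyone in $P$ is poor if $c=b$, and non-poor if $c=a$.
- If everyone in $R$ receives the same nonnegative bonus, then by (R2) they remain non-poor and every poor person remains poor.

*Step 4: the chain.* Write $s$ and $t$ also for constant vectors on $P$. Consider the following profiles, where $\xi_2$ and $\xi_3$ are determined below.

$$w^0=\langle b,\xi_0,s\rangle;\qquad w^1=\langle b,\xi_0-T\delta,t\rangle;\qquad w^2=\langle a,\xi_2,t\rangle;\qquad w^3=\langle a,\xi_3,s\rangle.$$

(i) By ratio aggregation, take $\delta$ from individual 1 and give $R$ a bonus $\gamma$. Then apply non-aggregation $r$ times. Each application raises a new member of $P$ from $s$ to $t$ and reduces the bonus by $\gamma/r\le\beta$. Repeating this round $T$ times gives $w^1\succcurlyeq w^0$.

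(ii) In case (A), move from $b$ to $a$ in $\lceil H/\beta\rceil$ equal steps, giving $\alpha$ to individual 1 at each step. Only members of $R$ lose, so non-aggregation approves every step.

In case (B), lower individual $h$ from $b_h$ to $a_h$ in $\lceil H/\delta\rceil$ equal steps. Accompany each step with a bonus $\gamma$ to $R$, so that ratio aggregation approves it. After each step, remove the bonus by $r$ applications of non-aggregation, each giving $\alpha$ to individual 1. In either case, $w^2\succcurlyeq w^1$.

(iii) The members of $P$ are now non-poor. Lower them together from $t$ to $s$ by $\lceil\alpha/\beta\rceil$ applications of non-aggregation, each giving $\alpha$ to individual 1. This gives $w^3\succcurlyeq w^2$.

By (3), individual 1 regains less than $T\delta$ in (ii) and (iii). All these changes therefore stay within the profiles covered by Step 3, and $\xi_3<\xi_0$. Transitivity gives $w^3\succcurlyeq w^0$, whereas strong Pareto gives $w^0\succ w^3$. This is a contradiction. ∎

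The next proposition shows that the bound is sharp. Its construction replaces the common threshold by a separate cap for each rank, computed from the capped levels at lower ranks. It uses three familiar devices: censoring (Takayama 1979), the Lipschitz extension formula of McShane (1934), and the geometric Gini ordering of Fleurbaey and Tungodden (2010).

**Proposition 2.** *Let $z$ be regular with $\lambda^*(z)<1$. There is a continuous social ordering that satisfies anonymity, strong Pareto, $z$-non-aggregation, and $\lambda$-ratio aggregation for every $\lambda\in(\lambda^*(z),1)$. If $K=0$, it also satisfies Pigou-Dalton transfer.*

Proof. Write $\lambda^*=\lambda^*(z)$, fix $n$, and put $p=\lceil(1-\lambda^*)n\rceil$. For $i\le p$ we have $(n-i+1)/n>\lambda^*$, so there is no inversion at rank $i$.

Let $p_0$ be the largest rank $i\le p$ that is poor in some profile of $\mathbb R^n$, with $p_0=0$ if there is none. For $i\le p_0$, define
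$$\theta_i(y_1,\dots,y_{i-1})=\sup\Big\{v_{[i]}-\frac Kn\sum_{h<i}(v_{[h]}-y_h)^+:\ v\in\mathbb R^n,\ v_{[i]}<z(v)\Big\}.$$
The set is nonempty. Thus $\theta_i$ is either identically $+\infty$, or finite, nondecreasing and $(K/n)$-Lipschitz in each argument. Define recursively
$$y_i(u)=\min\big\{u_{[i]},\ \theta_i(y_1(u),\dots,y_{i-1}(u))\big\}.$$
Rank profiles by $V^n=\Phi+A+G$, where
$$\Phi(u)=\sum_{i\le p_0}y_i(u),\qquad A(u)=\frac1n\sum_{i\le p}u_{[i]},\qquad G(u)=\sum_{i\le n}2^{-i}u_{[i]}.$$

Four facts are needed.

(a) *If $u\le w$, then $y_i(u)\le y_i(w)$ for all $i\le p_0$, and $\Phi(w)-\Phi(u)\le e^K\sum_h(w_h-u_h)$.*

Monotonicity follows by induction. The partial sums $S_i=\sum_{h\le i}(y_h(w)-y_h(u))$ satisfy
$$S_i\le(1+K/n)S_{i-1}+w_{[i]}-u_{[i]}.$$
Iterating and using $(1+K/n)^n\le e^K$ gives the bound.

(b) *If rank $i\le p_0$ is poor in $v$, then $y_h(v)=v_{[h]}$ for all $h\le i$.*

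This follows by induction on $h$, using $v$ itself in the supremum that defines $\theta_h$.

(c) *If $w\ge v$, and the two profiles differ only for individuals who are non-poor in $v$, then $y_i(w)=y_i(v)$ for all $i\le p_0$.*

Suppose that the equality holds at all ranks below $i$. If $v_{[i]}\le z(v)$, then $w_{[i]}=v_{[i]}$, so it holds at $i$. Otherwise, the absence of inversions gives
$$\theta_i(y_1(v),\dots,y_{i-1}(v))\le\theta_i(v_{[1]},\dots,v_{[i-1]})\le v_{[i]}\le w_{[i]}.$$
Both $y_i(v)$ and $y_i(w)$ then equal the leftmost term.

(d) *If $v$ is sorted and $\kappa_1\ge\dots\ge\kappa_n\ge0$, then $\sum_h\kappa_h(v_{[h]}-u_{[h]})\ge\sum_h\kappa_h(v_h-u_h)$.*

This is the rearrangement inequality. It applies to both $A$ and $G$.

The function $V^n$ is continuous and symmetric. Strong Pareto holds because $\Phi$ and $A$ are nondecreasing and $G$ is strictly increasing.

*Non-aggregation.* Take any $0<\beta<\alpha$, and let $u,v,i,M$ be as in the axiom. Relabel individuals so that $v$ is sorted. Every member of $M$ then has an index above $i$, so (d) gives $G(v)-G(u)\ge2^{-i}(\alpha-\beta)>0$.

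Let $w$ be $u$ with $u_i$ replaced by $v_i$. By (c) and (a), $y_h(v)=y_h(w)\ge y_h(u)$ for all $h\le p_0$.

If $i>p$, then (d) gives $A(v)\ge A(u)$, and hence $v\succ u$. If $i\le p$, then $i\le p_0$, and (b) gives
$$\sum_{h\le i}y_h(v)=\sum_{h\le i}v_h\ge\alpha+\sum_{h\le i}u_h\ge\alpha+\sum_{h\le i}y_h(u).$$
Thus $\Phi(v)-\Phi(u)\ge\alpha$, while $A(v)-A(u)\ge-\beta$. Again $v\succ u$.

*Ratio aggregation.* Let $\lambda\in(\lambda^*,1)$ and $\delta>0$, and put
$$\gamma=\frac{(e^K+2)\delta}{\lambda-\lambda^*}.$$
This number exceeds $\delta$ and is independent of $n$. Let $u,v,i,M$ be as in the axiom, labeled so that $v$ is sorted.

The profile $v$ dominates the profile obtained from $u$ by subtracting $\delta$ from $u_i$. Hence $\Phi(v)-\Phi(u)\ge-e^K\delta$ by (a), and $G(v)-G(u)\ge-\delta$. At least $p+\lambda n-n\ge(\lambda-\lambda^*)n$ members of $M$ have an index at most $p$. By (d),
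$$A(v)-A(u)\ge(\lambda-\lambda^*)\gamma-\delta.$$
Adding the three inequalities gives $V^n(v)\ge V^n(u)$.

*Pigou-Dalton transfer.* Suppose $K=0$, so that each $\theta_i$ is constant. If rank $i$ is poor in $v$, raising the person at rank $i-1$ to $v_{[i]}$ leaves that person poor by (R2). Hence $\theta_{i-1}\ge\theta_i$. The ranks with $u_{[i]}\le\theta_i$ therefore form an initial segment, and
$$\Phi(u)=\min_{0\le j\le p_0}\Big\{\sum_{i\le j}u_{[i]}+\sum_{j<i\le p_0}\theta_i\Big\}.$$
Thus $\Phi$, $A$ and $G$ are all nondecreasing functions of the partial sums $\sum_{i\le j}u_{[i]}$. A Pigou-Dalton transfer reduces none of these sums. ∎

For a constant line $\theta$, the function $\Phi$ equals $n\theta$ minus the total poverty gap, and $A$ is the mean. The construction then consists of the two terms of Sakamoto's ordering together with a geometric Gini term.

Propositions 1 and 2 imply that $\lambda^*(z)$ does not depend on the constants chosen in (R3). If two choices gave different values, any $\lambda$ between them would be both compatible and incompatible. They also give the following characterization.

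**Proposition 3.** *Let $z$ be regular.*

*(i) Some social quasi-ordering satisfies strong Pareto, $z$-non-aggregation, and $\lambda$-ratio aggregation for some $\lambda\in(0,1)$ iff $\lambda^*(z)<1$.*

*(ii) Some social quasi-ordering satisfies strong Pareto, $z$-non-aggregation, and $\lambda$-ratio aggregation for every $\lambda\in(0,1)$ iff $z$ has no inversion.*

Proof. There is no inversion exactly when $\lambda^*(z)=0$. In both parts, necessity follows from Proposition 1 and sufficiency from Proposition 2. ∎

Two examples show what the criterion distinguishes. Fix $q\in(0,1)$ and $\Delta>0$.

The line $z=Q_q+\Delta$ has $\lambda^*(z)=1-q$, so every value in $(0,1)$ is a critical ratio. To see this, take $K=0$. Ranks up to $\lceil qn\rceil$ are never non-poor, so they have no inversion. For large $n$, let $u$ equal $0$ at those ranks and $2\Delta$ elsewhere, and let $v=(3\Delta,\dots,3\Delta)$. These profiles form an inversion at rank $\lceil qn\rceil+1$.

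Next, let $\mu_q(u)=\frac1q\int_0^qQ_\tau(u)\,d\tau$ be the mean of the bottom share $q$. The line $z=\max\{Q_q,\mu_q+\Delta\}$ is regular with $K=1/q$, and $\lambda^*(z)=0$. Indeed, if rank $i$ is non-poor in $u$ and poor in $v$, then $i>\lceil qn\rceil$ and
$$v_{[i]}-u_{[i]}<\mu_q(v)-\mu_q(u)\le\frac1{qn}\sum_{h<i}(v_{[h]}-u_{[h]})^+.$$
A line can therefore rise one for one with general well-being and still be compatible with every share. The usual relative lines, however, are compatible with none.

**Proposition 4.** *Let $z$ be regular, and write $\bar z(t)=z(t,\dots,t)$. Suppose that $\bar z(t)<t$ and $\bar z(t)<\bar z(t')$ for some $t<t'$. Then $\lambda^*(z)=1$. Hence, whatever $\lambda\in(0,1)$ is chosen, no social quasi-ordering satisfies strong Pareto, $\lambda$-ratio aggregation, and $z$-non-aggregation.*

Proof. By (R1), $\bar z$ does not depend on $n$. Choose $s,s'$ with $\bar z(t)<s<s'<\min\{t,\bar z(t')\}$, and consider
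$$u=(s,t,\dots,t);\qquad v=(s',t',\dots,t').$$
For large $n$, rank 1 is not a reference rank. By (R3), $z(u)\to\bar z(t)$ and $z(v)\to\bar z(t')$ as $n\to\infty$. So $u,v$ eventually form an inversion at rank 1, and Proposition 1 applies. ∎

Let $S$ be the mean or the median, and let $0<\rho<1$. Proposition 4 covers the relative line $\rho S$ and every weakly relative line $\max\{\theta,\theta'+\rho S\}$. Neither principle causes the impossibility alone. The function $G$ satisfies $z$-non-aggregation for every line, and the mean satisfies ratio aggregation for every share.

For lines built from the mean and quantiles, the absence of inversions has a closed form. From now on, abbreviate $Q_{q_l}$ to $Q^l$, and put $Q^0=-\infty$ and $Q^{k+1}=+\infty$.

**Generalized Median Lines.** A poverty line is a *generalized median* of $Q^1,\dots,Q^k$ if there are constants $+\infty\ge c_0\ge\dots\ge c_k\ge-\infty$ such that
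$$z=\operatorname{median}(Q^1,\dots,Q^k,c_0,\dots,c_k)=\max_{0\le l\le k}\min\{Q^{l+1},c_l\}. \tag{4}$$

This is the functional form of Moulin's (1980) voting rules, with quantiles in place of voters' peaks.

**Proposition 5.** *Let $z$ be a regular line of the form $f(\mu,Q^1,\dots,Q^k)$, where the quantiles are those in (R3). The following are equivalent.*

*(i) For each $\lambda\in(0,1)$, some social quasi-ordering satisfies strong Pareto, $\lambda$-ratio aggregation, and $z$-non-aggregation.*

*(ii) The line $z$ is a generalized median of $Q^1,\dots,Q^k$.*

*(iii) Some continuous social ordering satisfies anonymity, strong Pareto, Pigou-Dalton transfer, $z$-non-aggregation, and $\lambda$-ratio aggregation for every $\lambda\in(0,1)$.*

Proof. Clearly (iii) implies (i).

Assume (ii). Then (R3) holds with $K=0$, and (4) gives
$$\min\{Q^{l+1},c_l\}\le z\le\max\{Q^l,c_l\}\qquad(0\le l\le k).$$
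Given $n$ and a rank $i$, let $l$ be the number of indices $j$ with $\lceil q_jn\rceil<i$. In every profile, the level at rank $i$ lies between $Q^l$ and $Q^{l+1}$. It is therefore below $c_l$ whenever rank $i$ is poor, and above $c_l$ whenever rank $i$ is non-poor. There is no inversion, and Proposition 2 gives (iii).

Assume (i). By Proposition 1, there is no inversion for any $K$ with which (R3) holds. Fix $n$ so large that consecutive terms of
$$0,\ \lceil q_1n\rceil,\ \dots,\ \lceil q_kn\rceil,\ n+1$$
differ by at least 4. The non-reference ranks form consecutive blocks, numbered $0,\dots,k$, each with at least three members. Let $i_l$ be the second member of block $l$. Since ranks $1$ and $n$ are non-reference ranks, every mean occurs with every nondecreasing vector of quantiles in $\mathbb R^n$. It suffices to consider sorted profiles of this size.

First, $f$ does not depend on the mean. Suppose that $f(\mu,Q)<f(\mu',Q)$. Choose $s<t$ strictly between these values such that $Q^l<s<t<Q^{l+1}$ for some $l$. Take a sorted $u$ with quantiles $Q$, with $u_{i_l}=s$, and with $u_{i_l+1}\ge t$. By raising $u_n$ and lowering $u_1$, we can make its mean $\mu$ with $u_n$ arbitrarily large.

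Obtain $v$ by raising component $i_l$ to $t$ and adjusting component $n$ so that the mean is $\mu'$. If $u_n$ is large enough, $v$ is sorted and has quantiles $Q$. The profiles agree below rank $i_l$, so they form an inversion at that rank, which is impossible.

Thus $z$ is a function of the quantiles alone, and it is nondecreasing in them by (R2). We may now take $K=0$.

Second, for each $l$ and all $u,v$,
$$z(v)>Q^l(v)\ \text{ and }\ z(u)<Q^{l+1}(u)\quad\Longrightarrow\quad z(v)\le z(u). \tag{5}$$
If this fails, choose $s,t$ with $z(u)<s<t<z(v)$, $s<Q^{l+1}(u)$ and $t>Q^l(v)$. Define sorted profiles $u',v'$ by
$$(u'_h,v'_h)=\begin{cases}(\min\{u_h,s\},\ v_h)&\text{for $h$ below block } l,\\ (s,\ t)&\text{for $h$ in block } l,\\ (u_h,\ \max\{v_h,t\})&\text{for $h$ above block } l.\end{cases}$$
Comparing quantiles gives $z(u')\le z(u)<s<t<z(v)\le z(v')$. This is an inversion at rank $i_l$ with $K=0$, so (5) holds.

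Finally, put $c_l=\sup\{z(v):z(v)>Q^l(v)\}$, with $\sup\emptyset=-\infty$. These constants are nonincreasing in $l$. By (5), $z(u)\ge\min\{Q^{l+1}(u),c_l\}$ for every $u$ and $l$. Equality holds for the index $l$ with $Q^l(u)<z(u)\le Q^{l+1}(u)$. This proves (4). ∎

With a single quantile, Proposition 5 leaves exactly the lines
$$z=\max\{c_1,\min\{Q_q,c_0\}\}.$$
A planner may protect those below a fixed level, those below a fixed quantile, or those below a quantile subject to a floor and a ceiling. Within this class, any dependence on the mean is excluded.

Sakamoto (2025, Section 4) also suggests using several thresholds. The last proposition shows that non-aggregation, as defined here, cannot hold at two fixed thresholds together with ratio aggregation. It gives a corresponding result for moving lines.

**Proposition 6.** *Let $z$ and $z'$ be regular. If a social quasi-ordering satisfies strong Pareto, $z$-non-aggregation, $z'$-non-aggregation, and $\lambda$-ratio aggregation for every $\lambda\in(0,1)$, then $z=z'$. If both lines are constant, a single $\lambda$ suffices for this conclusion.*

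Proof. Suppose that $z(x)<z'(x)$ for a sorted $x$. Replicate $x$ many times and raise the top component to $\max\{x_n,z'(x)+1\}$. By (R1) and (R3), both lines change arbitrarily little. We may therefore assume that $z(x)<z'(x)<x_n$. Choose $\lambda$ smaller than the share of components of $x$ strictly above $z'(x)$. For constant lines, take instead a constant profile $x$ above both, so that any given $\lambda<1$ will do.

Choose $s$ and $\alpha>0$ such that $[s-\alpha,s+2\alpha]$ lies inside $(z(x),z'(x))$ and contains no component of $x$. Put $t=s+\alpha$, and let $L$ be the number of components below $s$. Let $\beta$ be the smaller of the values assigned to $\alpha$ by the two non-aggregation axioms. Choose an integer $T$ with $T\delta>\alpha\lceil\alpha/\beta\rceil$.

Define $r$, $\xi_0$, $X$ and $P$ as in the proof of Proposition 1. Let $R$ consist of the indices outside $\{1\}\cup P$ with $X_h>z'(x)$. As in Step 3, the two lines at $\langle X,\xi,\omega\rangle$ converge to $z(x)$ and $z'(x)$ as $m\to\infty$, uniformly in $\xi$ and $\omega$. For large $m$, we thus have $|R|\ge\lambda mn$ and the following statuses.

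- Individual 1 is poor under both lines.
- Everyone in $R$ is non-poor under $z'$.
- Everyone in $P$ is poor under $z'$ and non-poor under $z$.

Apply part (i) of Step 4 with $z'$, and then part (iii) with $z$. This gives $\langle X,\xi,s\rangle\succcurlyeq\langle X,\xi_0,s\rangle$ for some $\xi<\xi_0$, contradicting strong Pareto. ∎

# 4. Concluding Remarks

Dropping replication invariance does not by itself reconcile ratio aggregation with non-aggregation. The outcome also depends on how the poor are identified. For a regular line and under strong Pareto, compatibility with every share holds exactly when the line has no inversion. Fractions of the mean or median fail this test at the lowest rank, and so fail for every share. Fixed lines, quantile lines and certain lines tied to the average well-being of the bottom group pass it.

Three questions remain open.

First, Propositions 1 and 2 do not decide the single case $\lambda=\lambda^*(z)$ when $0<\lambda^*(z)<1$. Propositions 3–6 do not depend on this case.

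Second, Pigou-Dalton transfer has been established only when $K=0$. This includes all the compatible lines in Proposition 5. For other regular lines, I do not know whether adding that axiom changes the critical ratio.

Third, regularity excludes lines such as the minimum or maximum, and lines on which infinitely many quantile positions have a nonvanishing individual influence. The proof of Proposition 1 does not cover these lines, and a classification of them may need a different condition.
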